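\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Simple Dynamic $(2+\epsilon)$-Approximate Matching in the MPC Model\\ against an Oblivious Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic Massively Parallel Computation (DMPC) model measures the resources that a cluster spends to keep a solution current while its input changes. Italiano, Lattanzi, Mirrokni and Parotsidis showed that a $(2+\epsilon)$-approximate matching can be maintained in this model with $O(1)$ rounds per update, and with polylogarithmic communication and number of active machines, in the worst case. Their proof rests on a sequential algorithm of Charikar and Solomon and on its long analysis.

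We give a short, self-contained proof. Our algorithm reruns parts of a random greedy matching on a fixed schedule, and its analysis uses only counting and Markov's inequality. For fixed $\epsilon$, each update takes $O(1)$ rounds and $O(\epsilon^{-2}\log^2 n)$ words of communication. As in the earlier work, the graph starts empty, the adversary is oblivious, and the approximation holds with high probability after each update. The resource bounds always hold.
\end{abstract}

\section{Introduction}

Graphs that are too large for one computer are processed on clusters, and the Massively Parallel Computation (MPC) model~\cite{KSV} is the usual abstraction of such a system. These graphs also change, and it is wasteful to involve the whole cluster whenever one edge appears or disappears. Italiano, Lattanzi, Mirrokni and Parotsidis~\cite{ILMP} therefore introduced the dynamic MPC (DMPC) model. It charges an update for its rounds, for the machines it activates, and for the data it sends.

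Their Theorem~6.1 makes all three costs small at once. It states that a $(2+\epsilon)$-approximate matching can be maintained under edge insertions and deletions with $O(1)$ rounds per update, and $\widetilde O(1)$ active machines and communication per round, in the worst case. The proof distributes the algorithm of Charikar and Solomon~\cite{CS}. That algorithm keeps vertex levels and an edge orientation, and runs four kinds of schedulers whose conflicts must be resolved. Its correctness is imported from~\cite{CS}, where it is established through balls-and-bins games and a shuffling game. Here we prove the theorem without any of this machinery.

\head{Related work.}
There are other routes to polylogarithmic worst-case update time in the sequential setting. Arar et al.~\cite{ACCSW} round the dynamic fractional matching of~\cite{BHN}. Bernstein, Forster and Henzinger~\cite{BFH} deamortize the algorithm of Baswana, Gupta and Sen~\cite{BGS}; a footnote in~\cite{ILMP} observes that this route can also be adapted to DMPC, but its output may change completely in one update. The parallel algorithms of~\cite{GT,BB} maintain a maximal matching with polylogarithmic depth and amortized work bounds. The MPC algorithms of~\cite{NO,CMM} aim at handling large batches of updates in few rounds. We use none of these results.

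\head{Our results.}
Let $n$ be the number of vertices, let $m$ bound the number of edges at all times, and let $N=n+m$. Fix $\epsilon\in(0,1]$. Starting from the empty graph, our algorithm maintains an explicit matching with the worst-case costs in Table~\ref{tab}, on $O(\sqrt N)$ machines with $O(\sqrt N)$ words each. Against an oblivious adversary, the matching is $(2+\epsilon)$-approximate with high probability after any given update (Theorem~\ref{thm:main}). Only $O(\epsilon^{-2}\log n)$ of its edges change per update, and no machine is set aside as a coordinator. The presentation in~\cite{ILMP} assumes a large matching and $O(n^2)$ updates, and notes that both assumptions are removable. Our proof makes neither.

\begin{table}[t]
\centering\small
\caption{Worst-case costs for fixed $\epsilon$. Both algorithms start from the empty graph and are $(2+\epsilon)$-approximate with high probability against an oblivious adversary.}
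\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc|l}
 & \#rounds & \#active machines & Communication & Analysis\\ \hline
\cite{ILMP} & $O(1)$ & $\widetilde O(1)$ & $\widetilde O(1)$ & relies on \cite{CS}\\
Theorem~\ref{thm:main} & $O(1)$ & $O(\epsilon^{-2}\log^2 n)$ & $O(\epsilon^{-2}\log^2 n)$ & self-contained
\end{tabular}
\end{table}

The algorithm has $O(\log n)$ levels. Once every $2^i$ updates, level $i$ takes the edges left uncovered by level $i+1$, together with the recent insertions. It matches uniformly random uncovered edges until their number falls to a threshold of order $2^i/\epsilon$. Only $O(2^i)$ updates occur before this work is replaced, so each chosen edge is lost with probability $O(\epsilon)$. Lost edges therefore need no repair. A level uses only finished work of other levels, so there are no conflicts. Finally, the work consists of passes over lists, and a stretch of such a pass takes $O(1)$ rounds. The output follows the resulting matching by single-edge swaps.

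\head{Origin of the ideas.}
Sampling a matched edge from a large pool, to hide it from the adversary, goes back to~\cite{BGS}. Closest to our levels is the amortized set cover algorithm of Abboud et al.~\cite{AAGPS}, which chooses random pivots, retains deleted pivots, and rebuilds low levels. They also discuss the uniform sampling rule used here, although their algorithm samples differently. Shrinking pools of candidates appear in filtering~\cite{LMSV} and in dynamic submodular maximization~\cite{LMNTZ}.

Rebuilding levels in the background is classical~\cite{OvL}. It has been used for matching~\cite{Kiss}, for set cover~\cite{BHNW,BCP}, and, with a hierarchy of halving capacities, for submodular matching~\cite{HMMY}. Our epochs exploit the stability of matchings as Gupta and Peng~\cite{GP} do. The swap rule is from Solomon and Solomon~\cite{SS}, and small matchings are handled by the high-degree argument from kernelization~\cite{BG}. Our contribution is a combination of these ideas that has a short analysis and runs in a constant number of rounds.

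\head{Road map.}
Section~\ref{sec:model} describes the model and the storage. Section~\ref{sec:target} contains the main argument, which maintains a target matching. Section~\ref{sec:output} derives the output from the target and proves the theorem.

\section{The model}\label{sec:model}

The input is a simple graph on $n\ge2$ vertices, initially empty, with at most $m\le\binom n2$ edges at any time. In \emph{step} $t=1,2,\dots$ one edge is inserted or deleted. The adversary is oblivious, meaning that the updates are fixed before the algorithm makes any random choice.

There are $O(\sqrt N)$ machines, each holding $O(\sqrt N)$ words of $O(\log n)$ bits. In a round, a machine computes locally, may draw uniform random integers, and exchanges messages that fit in its memory. It is \emph{active} if it sends or receives a message. Given $\epsilon\in(0,1]$ and a constant $c\ge1$, we set
\[
r=\lceil 36/\epsilon\rceil,\qquad \delta=1/r,\qquad k=\lceil 3(c+2)\,r\ln n\rceil .
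\]
We assume $k^2=O(\sqrt N)$, which is true for every fixed $\epsilon$.

Our lists and arrays are laid out consecutively over the machines, so the address of a cell (a word or a bit) determines its machine. Whichever machine receives an update is the \emph{driver} of that step. It loads an $O(k)$-word control record, consisting of pointers, counters and a hash function, executes the step by reading and writing cells, and stores the record again. Every active machine sends or receives a word, so a bound on the communication also bounds the number of active machines.

\head{Sweeps.}
A \emph{sweep} is a loop with $O(1)$ local variables of the following form. Iteration $j$ may look up an entry of a read-only list, at a position determined by $j$. It then reads and writes cells whose addresses depend only on $j$, on that entry, and on fresh random choices. It may also append an entry to an output list that the loop never reads. The values written may depend on all earlier iterations. For example, greedy matching on a list of edges, with one bit per vertex, is a sweep.

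\begin{lemma}\label{lem:sweep}
A block of consecutive iterations of a sweep that makes $b=O(\sqrt N)$ memory accesses can be executed in $O(1)$ rounds with $O(b)$ communication.
\end{lemma}
\begin{proof}
The driver fetches the list entries of the block and makes its random choices. It now knows which cells the block uses, and fetches them together. It runs the block on this local copy, and then writes back the cells and the appended entries.
\end{proof}

\head{Storing the graph.}
Each edge occupies one of $m$ \emph{slots} from its insertion to its deletion, and the empty slots are kept on a stack. We store the degrees in an array and the adjacency lists in a hash table. If $w$ is the $j$-th neighbor of $v$, one record maps $(v,j)$ to $w$, and a record of a second type maps $(v,w)$ to $j$ and to the slot of $vw$. A deletion moves the last neighbor of each endpoint into the vacated position. Thus an update takes $O(1)$ accesses, and a prefix of an adjacency list can be requested all at once.

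The table occupies $p$ machines, where $p$ is the least power of two with $p\ge\sqrt N$. Keys are placed by a $k$-wise independent hash function $h$: a random polynomial of degree less than $k$ over a binary field, truncated to $\log_2p$ bits. Each machine accepts $C=\lceil 8m/p\rceil+k=O(\sqrt N)$ records. An insertion that would exceed this limit is ignored, and so is the subsequent deletion of that edge.

\begin{lemma}\label{lem:hash}
For each $t$, the stored graph equals the input graph after step $t$ with probability at least $1-n^{-c}/2$.
\end{lemma}
\begin{proof}
At any step, the keys we try to store are among the at most $4m$ keys of the input graph, and these do not depend on $h$. Apply Markov's inequality to the number of $k$-subsets of these keys that are sent to a given machine. The machine gets $C$ or more keys with probability at most
\[
\binom{4m}{k}p^{-k}\Big/\binom Ck\;\le\;\Big(\frac{4m}{p(C-k)}\Big)^k\;\le\;2^{-k}.
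\]
Hence some edge present after step $t$ was ignored with probability at most $mp\,2^{-k}\le n^{-c}/2$.
\end{proof}

From now on we condition on $h$. Let $G_t$ be the stored graph after step $t$, and let $\mu_t$ be the size of its maximum matching. The contents of the slots now follow a fixed sequence, in which each step changes at most one slot.

\section{Maintaining a target matching}\label{sec:target}

\head{Overview.}
An \emph{entry} is an edge together with the slot from which it was read. It is \emph{live} at a step if the slot holds that edge, and \emph{dead} otherwise. We say that a set of edges or entries \emph{covers} an edge if one of them shares a vertex with it. In each step $t$ we produce a set $T_t$ of vertex-disjoint entries, called the \emph{target}. It will cover every edge of $G_t$, and it is unlikely to be both large and significantly dead.

\head{The schedule.}
Let $L\ge0$ be the least integer with $r2^L\ge N$. For each level $i\in\{0,\dots,L\}$ and each multiple $a$ of $2^i$ there is a \emph{job} $(i,a)$, which runs during steps $a,\dots,a+2^i-1$. In every step, jobs work after the update has been stored. For $i<L$, the \emph{parent} of $(i,a)$ is the last job $(i+1,a')$ that ends before step $a$. Thus $a-a'\le 3\cdot2^i$.

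The \emph{chain} of step $t$ is the job $J_0=(0,t)$ together with its ancestors $J_i=(i,a_i)$. The jobs $J_L,\dots,J_0$ run one after another, and summing the gaps between their starts gives
\begin{equation}\label{eq:age}
t-a_i\;\le\;3(2^i-1)\;=\;\delta q_i,\qquad\text{where } q_i:=3r(2^i-1).
\end{equation}

\head{The jobs.}
A job $J=(i,a)$ outputs a list $F(J)$ of entries and a list $R(J)$ of at most $q_i$ slots. If $a\le0$, the job does nothing and both lists are empty. Otherwise it proceeds as follows.
\begin{enumerate}
\item \emph{Collect.} If $i=L$, all slots are candidates. If $i<L$ and the parent is $J'=(i+1,a')$, the candidates are the slots in $R(J')$ and the slots changed in steps $a'+1,\dots,a$. Read each candidate slot once. Let $X$ be the list of the entries found that are not covered by the lists $F$ of the ancestors of $J$.
\item \emph{Match.} Start with $F(J)=\emptyset$. While more than $q_i$ entries of $X$ are not covered by $F(J)$, add a uniformly random one of them to $F(J)$. Let $R(J)$ consist of the slots of the entries that remain uncovered.
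\end{enumerate}
The graph keeps changing while a job runs, and the job simply uses what it finds in a slot when it reads it. The target is $T_t=F(J_L)\cup\dots\cup F(J_0)$, taken over the chain of $t$. Its entries are vertex-disjoint by construction.

\begin{lemma}\label{lem:cover}
The target $T_t$ covers every edge of $G_t$. In particular, $\mu_t\le2|T_t|$.
\end{lemma}
\begin{proof}
Suppose that $T_t$ does not cover an edge $e$ of $G_t$, last inserted at step $s$. Let $i$ be the largest level with $a_i\ge s$, which exists because $a_0=t$. Either $i=L$ or $a_{i+1}<s\le a_i$, so the slot of $e$ is a candidate of $J_i$. The jobs $J_i,\dots,J_0$ all run within steps $s,\dots,t$. Each in turn therefore finds $e$, leaves it uncovered, and puts its slot in its list $R$. This contradicts $|R(J_0)|\le q_0=0$. The bound on $\mu_t$ follows because the endpoints of $T_t$ form a vertex cover.
\end{proof}

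Call step $t$ \emph{bad} if $|T_t|>k$ and more than $2\delta|T_t|$ entries of $T_t$ are dead at step $t$.

\begin{lemma}\label{lem:dead}
Each step is bad with probability at most $n^{-c-1}/2$.
\end{lemma}
\begin{proof}
Fix $t$, and consider the list $X$ of the job $J_i$ in its chain. An entry of $X$ can be dead at step $t$ only if its slot changed in steps $a_i+1,\dots,t$. The entries have distinct slots, so by~\eqref{eq:age} at most $\delta q_i$ of them are dead at step $t$. Every choice of $J_i$ is uniform among more than $q_i$ entries. It is therefore dead at step $t$ with probability at most $\delta$, conditioned on $X$ and on all earlier choices in the chain.

List $T_t$ in order of choice. Let $Z_j=1$ if its $j$-th entry exists and is dead at step $t$, and let $Z_j=0$ otherwise. We have shown that $\Pr[Z_j=1\mid Z_1,\dots,Z_{j-1}]\le\delta$. Hence $\mathbb E[2^{Z_1+\dots+Z_j}]\le(1+\delta)^j$, and Markov's inequality gives
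\[
\Pr[Z_1+\dots+Z_j>2\delta j]\le(\mathrm e/4)^{\delta j}\le\mathrm e^{-\delta j/3}.
\]
If $t$ is bad, this event occurs for some $j$ with $k<j\le n/2$. The total probability is at most $(n/2)\,\mathrm e^{-\delta k/3}\le n^{-c-1}/2$.
\end{proof}

\head{Initialization and bookkeeping.}
A circular log records the slots changed in the last $2^{L+1}$ steps, which is as far back as any job looks. A job at level $i$ has $O(r2^i)$ candidates: at most $q_{i+1}+3\cdot2^i$ if $i<L$, and $m\le r2^L$ if $i=L$. It works in a \emph{buffer} with $O(r2^i)$ words for its lists, one bit per slot, and one bit per vertex. When the job ends, the vertex bits mark the endpoints of its list $F$. Initially all lists are empty and all bits are zero.

Four buffers per level suffice. A job running at level $j$ in step $t$ started after step $t-2^j$. Its ancestor at level $i$ therefore started after step $t-2^j-3(2^i-2^j)\ge t-3\cdot2^i$, and is one of the three most recently started jobs of that level. We keep these three jobs. The fourth buffer lets us also keep one chain \emph{pinned} for use in Section~\ref{sec:output}: a new job takes a buffer that belongs neither to its two predecessors nor to the pinned chain. Altogether the buffers occupy $O(r2^L)$ words and $O(N(L+1))$ further bits, which is $O(N)$ words.

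\begin{lemma}\label{lem:cost}
The jobs can be run on schedule with $O(1)$ rounds and $O(r\log^2n)$ communication per step.
\end{lemma}
\begin{proof}
We express a job of level $i$ as a constant number of sweeps. The first clears the vertex bits, using the list $F$ of the buffer's previous owner. For \emph{Collect}, one sweep clears the slot bits of the candidates, and a second uses these bits to discard repetitions. A third reads the slots. A fourth tests the endpoints of each entry against the vertex bits of the $O(\log n)$ ancestors.

For \emph{Match}, shuffle $X$ by swapping its $j$-th entry with a uniformly random one of the first $j$, for $j=1,\dots,|X|$. This is a sweep. Let $u(\ell)$ be the number of entries of $X$ left uncovered when greedy matching is run on the first $\ell$ entries. We take $F$ to be this greedy matching for the least $\ell$ with $u(\ell)\le q_i$. It has the required distribution: after each greedy choice, all uncovered entries lie in the unexamined part of the list, whose order is still uniformly random.

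Since $u$ is nonincreasing and $u(|X|)=0$, binary search finds this $\ell$. Evaluating $u(\ell)$ takes two passes over $X$. The first clears the bits of all endpoints. The second runs greedy on the first $\ell$ entries and counts the uncovered entries after them. One last evaluation, at the value found, outputs $F$ and $R$. Whatever $\ell$ is, an iteration accesses only the two bits of its entry's endpoints. The entire search is thus a single sweep with $O(|X|\log n)$ iterations.

Cut each sweep into at most $2^i$ blocks of $O(r\log n)$ accesses. Running a constant number of blocks per step completes the job within its $2^i$ steps. A job writes only to its own buffer, and otherwise reads only the slots, the log and finished jobs. The driver can therefore apply Lemma~\ref{lem:sweep} to all $L+1=O(\log n)$ levels in the same rounds.
\end{proof}

\section{Maintaining a $(2+\epsilon)$-approximate matching}\label{sec:output}

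\head{Overview.}
At a step that is not bad, the live entries of a target with more than $k$ entries already form a matching of size at least $(\frac12-\delta)\mu_t$. It remains to handle small targets, and to keep the output from changing abruptly when the chain does. The output is a matching $M$, stored as an array of mates and initially empty. A vertex is \emph{free} if $M$ does not match it.

\head{Handling updates.}
In each step we store the update, remove the edge from $M$ if a matched edge was deleted, and advance the jobs. We then work on the current \emph{epoch}. The first epoch starts at step $1$, and each later one starts in the step after its predecessor ends. An epoch that starts at step $s$ pins the chain of $s$ until it ends. Let $T=T_s$ and $\tau=|T|$.
\begin{itemize}
\item[--] \emph{Small epoch} ($\tau\le k$). For each endpoint of $T$, read its first $4k$ incident edges, or all of them if there are fewer. Go through these edges, and add to $M$ each one whose endpoints are both free. The epoch lasts one step.
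\item[--] \emph{Large epoch} ($\tau>k$). Make $r$ passes over $T$, visiting $r^2$ entries per step. If the visited entry is live and has a free endpoint, add its edge to $M$, evicting the edge of $M$ at its other endpoint if there is one. The epoch lasts $\lceil\delta\tau\rceil$ steps.
\end{itemize}
Thus $M$ is always a matching of the current graph. Its size decreases only through an update, and then by one.

\begin{lemma}\label{lem:epoch}
Consider an epoch that starts at a step $s$ that is not bad. If it ends at step $t$, then $|M|\ge(\frac12-3\delta)\mu_t$ after that step. If it is large, then $\mu_{t'}\ge\tau/2$ at each of its steps $t'$.
\end{lemma}
\begin{proof}
A small epoch leaves $M$ maximal, so that $|M|\ge\mu_t/2$. Indeed, suppose that an edge $vw$ ends up with both endpoints free. By Lemma~\ref{lem:cover} we may assume that $v$ is an endpoint of $T$. The edge $vw$ was not read, so $4k$ other edges at $v$ were read, and all of them lead to matched vertices. Then $M\cup\{vw\}$ is a matching with more than $2k\ge2\tau$ edges, contradicting Lemma~\ref{lem:cover}.

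In a large epoch, at most $\delta\tau$ updates follow step $s$. The set $T'$ of entries of $T$ that are live throughout the epoch therefore has size at least $(1-3\delta)\tau\ge\tau/2$. This proves the second claim.

The entries of $T$ are disjoint, so an edge of $T'$ that enters $M$ stays there for the rest of the epoch. Hence one of the $r$ passes adds at most $\delta\tau$ edges of $T'$. Consider the start of this pass. Every edge of $T'$ that has a free endpoint will be added during the pass, because no other entry of $T$ can take that endpoint. So at least $(1-4\delta)\tau$ disjoint edges have both endpoints matched at this moment, which implies $|M|\ge(1-4\delta)\tau$.

Accounting for the updates during the epoch, we get $|M|\ge(1-5\delta)\tau$ at its end, while $\mu_t\le\mu_s+\delta\tau\le(2+\delta)\tau$. The first claim follows from $(\frac12-3\delta)(2+\delta)\le1-5\delta$.
\end{proof}

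\begin{theorem}\label{thm:main}
Let $c\ge1$ be a constant, and let $\epsilon\in(0,1]$ be fixed or, more generally, satisfy $\epsilon^{-2}\log^2n=O(\sqrt N)$. There is a randomized DMPC algorithm, on $O(\sqrt N)$ machines with $O(\sqrt N)$ words each, that maintains a matching of an initially empty graph under edge insertions and deletions with the following guarantees.
\begin{enumerate}
\item In the worst case, an update takes $O(1)$ rounds, independently of $\epsilon$. It uses $O(\epsilon^{-2}\log^2n)$ active machines and words of communication, and changes $O(\epsilon^{-2}\log n)$ edges of the matching.
\item For every update sequence fixed in advance and every $t$, the matching after step $t$ is $(2+\epsilon)$-approximate with probability at least $1-n^{-c}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The graph, the log, the buffers and the array of mates take $O(N)$ words, and Lemma~\ref{lem:cost} bounds the cost of the jobs. In one step, an epoch examines $O(k^2)$ edges if it is small, and at most $r^2$ entries and their slots if it is large. Which ones it examines does not depend on $M$. The driver fetches them together with the edges of $M$ at their endpoints; no other edge of $M$ can be consulted or evicted. It then performs the step locally and writes back the changed mates. This takes $O(1)$ rounds and $O(k^2)$ communication, and changes $O(k+r^2)$ edges. The first guarantee follows.

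Now fix $t$. By Lemmas~\ref{lem:hash} and~\ref{lem:dead}, with probability at least $1-n^{-c}$ the graph $G_t$ is the input graph and none of the last $n$ steps is bad. Assume this. An epoch lasts at most $n/2$ steps, so Lemma~\ref{lem:epoch} applies to the epoch containing $t$ and to its predecessor. We claim that $|M|\ge(\frac12-6\delta)\mu_t$ after step $t$.

This is immediate if an epoch ends at $t$. Otherwise $t$ is the $d$-th step of a large epoch with $d<\lceil\delta\tau\rceil$, and so $d\le\delta\tau\le2\delta\mu_t$. After step $t-d$ we had $|M|\ge(\frac12-3\delta)\mu_{t-d}$, because an epoch ended there or $t-d=0$. Only $d$ updates have occurred since, so after step $t$
\[
|M|\;\ge\;(\tfrac12-3\delta)(\mu_t-d)-d\;\ge\;(\tfrac12-3\delta)\mu_t-\tfrac32d\;\ge\;(\tfrac12-6\delta)\mu_t .
\]
Finally, $\frac12-6\delta\ge\frac12-\frac\epsilon6\ge\frac1{2+\epsilon}$ for $\epsilon\le1$.
\end{proof}

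\section{Discussion and Open Problems}

The proof turns on inequality~\eqref{eq:age}: the pool from which an edge is drawn is much larger than the number of updates that the edge must survive. The schedule guarantees this in advance, so the algorithm never has to monitor a pool or decide when to rebuild it.

\paragraph{Open Problems.}
The matching of~\cite{CS} is almost maximal, which is how its approximation ratio is obtained. Like Theorem~6.1 of~\cite{ILMP}, our theorem asserts only the ratio, and we do not claim that $M$ stays almost maximal during the swaps. It would be interesting to find an equally short argument that maintains a maximal matching within the same bounds. Lemma~\ref{lem:dead} also depends on the adversary being oblivious, and we do not know a comparably simple proof for an adaptive one.

\end{document}
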